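# The Expected Error of Log-Barrier Smoothing for Randomly Perturbed Convex Problems with Applications to Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Evaluating the objective of a parametric convex problem at its log-barrier solution gives a smooth upper bound for the value function. With $m$ inequality constraints and barrier parameter $\varepsilon$, the error is at most $m\varepsilon$. We determine the expected error when the right-hand sides of the inequalities are random and the objective is perturbed by random multiples of the constraint functions, with a sufficiently regular, compactly supported joint density. For smooth problems with Slater points, bounded solution sets and a positive definite barrier Hessian, it equals $\varepsilon$ times the expected number of active constraints, up to $O(\varepsilon^2\ln^2\varepsilon)$. This order is attained. The constant is explicit and depends only on $m$ and the density, not on the problem. The proof rests on linear partial differential equations satisfied by the barrier value of every such problem. For smooth densities we also obtain an expansion of the gradients and extrapolation formulas of every order. In strictly feasible two-stage stochastic linear programs with such smoothly distributed costs and right-hand sides, the smoothed gradients are therefore accurate to $O(\varepsilon^2\ln^2\varepsilon)$, even if the recourse matrix depends on the first-stage decision. If the barrier term is kept in the smoothed value, the gradient error can be of order $\varepsilon$.

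**keywords** Smoothing Techniques, Interior Penalty Solutions, Value Functions, Richardson Extrapolation, Two-Stage Stochastic Programming.

**AMS** 90C15 90C25 90C31 90C51.

## 1 Introduction and motivation

This work concerns the average accuracy of the smoothing method of Borges, Sagastizábal and Solodov [BSS21] for fully parameterized convex problems.

As motivation, consider the possibly nonconvex two-stage program

$$\min_{x\in X_0} f_0(x):=c(x)+\mathbb E[\mathcal Q(x,\xi)],\qquad \mathcal Q(x,\xi):=\begin{cases}\min\ (q(x)+\xi_q)^\top y\\ \text{s.t. }\ W(x)y=h(x)+\xi_h,\ \ y\ge0,\end{cases}\tag{1}$$

where $W(x)$ is $l\times m$ and $\xi=(\xi_h,\xi_q)$ is random. Replacing $y\ge0$ by the penalty $-\varepsilon\sum_i\ln y_i$ produces two smooth approximations of $\mathcal Q$. One is the optimal value of the penalized problem, which we call the *barrier value*; it is used in [Zha01]. The other is the original cost at the penalized solution. This is the *upper smoothing* $\mathcal Q^\varepsilon$ of [BSS21], and it satisfies

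$$0\le \mathcal Q^\varepsilon(x,\xi)-\mathcal Q(x,\xi)\le m\varepsilon.\tag{2}$$

The two are compared in [LLWW25, Sect. 2.2]. The barrier value is preferred there, because the upper smoothing is more expensive to differentiate and can lose convexity.

The bound (2) is for one scenario, whereas the first stage sees only an expectation and is unaffected by additive constants. So we ask: *what is the expected error of the upper smoothing, and how much of it varies with $x$?*

For the convex problems and random perturbations of Section 2, Theorem 2 gives the answer

$$\Big|\,\mathbb E[\text{error}]-\varepsilon\,\mathbb E[\text{number of active constraints}]\,\Big|\le \frac{5m^2\varepsilon^2}{\sigma}\Big(1+\ln\frac\sigma\varepsilon\Big)^2,\qquad 0<\varepsilon\le\sigma,\tag{3}$$

where $\sigma$ measures the spread of the density. No curvature bound, condition number, Slater margin or size of the solutions appears on the right. For smooth densities the expansion can be differentiated in $x$ (Theorem 3) and continued to every order (Theorem 4).

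In (1), exactly $m-l$ bounds are active for almost every $\xi$, so the first-order term does not depend on $x$. With strict feasibility, a smooth compactly supported density and quadratic growth of $f_0$, the smoothed first-stage solutions lie within $O(\varepsilon^2\ln^2\varepsilon)$ of the solution set. Their suboptimality is $O(\varepsilon^4\ln^4\varepsilon)$. The corresponding estimates from (2) are $O(\sqrt\varepsilon)$ and $O(\varepsilon)$. The barrier value, in contrast, can displace the solution by an amount of exact order $\varepsilon$. In this regime, leaving the penalty out of the smoothed value gains almost a full order.

Regarding related work, expansion and extrapolation of barrier solutions go back to [FM68], under linear independence, strict complementarity and second-order sufficiency. Without such conditions fractional powers of $\varepsilon$ appear; see [SW98] for complementarity problems and [MST26] for semidefinite programs. These expansions are for a fixed problem. They are not uniform near degenerate data, which a continuous distribution typically has in its support. Extrapolation of smoothed problems is studied in [Bac21]. The closest averaged results we know of are for semi-discrete optimal transport with an entropic penalty, where the suboptimality is of second order [ANS22; Del22]. Their proofs use the cell geometry of that particular problem.

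Our argument uses no description of the degenerate data. We give each constraint its own barrier weight $e_i$, right-hand side $u_i$ and cost coefficient $\pi_i$, and observe that the barrier value $w$ satisfies

$$e_i\,\frac{\partial^2w}{\partial e_i^2}+\frac{\partial^2w}{\partial u_i\,\partial\pi_i}=0,\qquad i=1,\dots,m.$$

These equations follow from classical sensitivity formulas, but we have not found them in the literature. They are linear and contain no problem data. After taking expectations, derivatives in the barrier weights can therefore be traded for derivatives of the density. Some averaging is essential: our results do not improve (2) for a fixed finite set of scenarios.

Section 2 states the assumptions and basic properties. Section 3 derives the equations and a related convolution formula. Section 4 contains estimates for their solutions, from which Section 5 obtains the main results. Section 6 returns to (1) and shows that the rates are attained.

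## 2 The setting and main ingredients

### 2.1 Blanket assumptions and the perturbed problem

The parameter $x$ ranges over an open set $X\subset\mathbb R^{nx}$, and the perturbation $\zeta=(u,\pi)$ over an open set $Z\subset\mathbb R^m\times\mathbb R^m$. Let $v(x,\zeta)$ be the optimal value of

$$\begin{array}{ll}\underset{y\in\mathbb R^{ny}}{\text{minimize}}& f_\pi(x,y):=f(x,y)+\sum_{i=1}^m\pi_ig_i(x,y)\\ \text{subject to}& A(x)y=b(x),\qquad g_i(x,y)\le u_i,\quad i=1,\dots,m.\end{array}\tag{4}$$

When $g(x,y)=-y$, the vector $\pi$ simply perturbs the linear costs. We write $s_i=u_i-g_i(x,y)$ for the slacks. For weights $e\in(0,\infty)^m$, the barrier value is

$$w(x,\zeta,e):=\min_y\Big\{f_\pi(x,y)-\sum_{i=1}^me_i\ln s_i\ :\ A(x)y=b(x)\Big\}.\tag{5}$$

The following is assumed throughout, for all $(x,\zeta)\in X\times Z$.

1. The maps $f,g,A,b$ are $C^2$, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex. Moreover, $\pi_i\ge0$ unless $g_i(x,\cdot)$ is affine.
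2. The $l\times ny$ matrix $A(x)$ has full row rank, and (4) has a Slater point.
3. The solution set $S(x,\zeta)$ of (4) is nonempty and bounded.
4. At strictly feasible points, the Hessian in $y$ of the objective in (5) is positive definite on $\ker A(x)$.

Assumption 4 holds if all the functions $-y_k$ are among the $g_i$, or if $f$ contains a fixed Tikhonov term. Solutions and multipliers of (4) need not be unique.

Let $y^\varepsilon$ solve (5) with $e=\varepsilon\mathbf 1$. The upper smoothing is

$$v^\varepsilon(x,\zeta):=f_\pi(x,y^\varepsilon).$$

This is the smoothing of [BSS21] with Tikhonov parameter $\mu=0$, as in Section 6 of that paper. The case $\mu>0$ is treated in Proposition 3.

### 2.2 Weighted barrier solutions

We need a version, for unequal weights, of the local bounds in [BSS21, Sect. 4].

**Lemma 1 (Local Bounds)** *Problem (5) has a unique solution $y$, which is $C^1$ in $(x,\zeta,e)$. At this solution*

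$$\partial_{e_i}w=-\ln s_i,\qquad\partial_{\pi_i}w=g_i,\qquad \partial_{u_i}w=-e_i/s_i,\qquad 0\le f_\pi(x,y)-v\le\textstyle\sum_ie_i.\tag{6}$$

*The solution $y$ and the gradient $\nabla_{x,\zeta}w$ are bounded when $(x,\zeta)$ stays in a compact subset of $X\times Z$ and $e$ stays bounded. The function $w$ extends continuously to $e\in[0,\infty)^m$, with $w(x,\zeta,0)=v(x,\zeta)$.*

*Proof* All constants below are uniform on the sets in question.

First, there are $a,C>0$ with $f_\pi\ge a\|y\|-C$ at feasible points. Otherwise there are parameters converging to some $(\bar x,\bar\zeta)$, and feasible points $y_k$ with objective value below $\|y_k\|/k-k$. Then $\|y_k\|\to\infty$, and we may assume $y_k/\|y_k\|\to d$. Take $\bar y\in S(\bar x,\bar\zeta)$ and $t>0$. The convex combinations $\bar y+t(y_k-\bar y)/\|y_k\|$ tend to $\bar y+td$, which is feasible and optimal by convexity and continuity. This contradicts Assumption 3.

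Projecting a Slater point onto the affine sets of nearby parameters gives bounded Slater points $\mathring y$ with slacks bounded away from zero. By convexity, $s_i\le C(1+\|y\|)$. Hence the objective in (5) is uniformly coercive, and it is bounded at $\mathring y$. So (5) has a solution, and the solutions are bounded. Uniqueness and differentiability follow from Assumptions 2 and 4 and the implicit function theorem. The derivatives in (6) follow from the envelope theorem.

Put $\eta_i=e_i/s_i$. The solution $y$ minimizes $f_\pi-\sum_i\eta_is_i$ on the affine set, so

$$f_\pi(x,y)-\textstyle\sum_ie_i\le f_\pi(x,z)-\sum_i\eta_i\,(u_i-g_i(x,z))\quad\text{whenever }A(x)z=b(x).$$

Taking $z\in S(x,\zeta)$ gives the inequality in (6). Taking $z=\mathring y$ bounds $\eta$. The multiplier of the equality constraints is then bounded by the rank assumption, and so is $\nabla_{x,\zeta}w$, which is a gradient of the Lagrangian.

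Finally, $e_i/C\le s_i\le C$, so $|\partial_{e_i}w|\le C+|\ln e_i|$. Thus $w$ is uniformly continuous and extends to the boundary. Also $\sum_ie_i\ln s_i\to0$ as $e\to0$, which gives $w(x,\zeta,0)=v(x,\zeta)$. □

By (6), the two smoothings are related by

$$v^\varepsilon(x,\zeta)=\Big(1-\varepsilon\frac d{d\varepsilon}\Big)w(x,\zeta,\varepsilon\mathbf 1).\tag{7}$$

### 2.3 Counting active constraints

Let $\nu(x,\zeta)$ be the number of inequality constraints that are active at every solution of (4), and set

$$D_i:=\partial_{u_i}\partial_{\pi_i}.$$

The next lemma is a relative of the divergence formulas for degrees of freedom in constrained regression [MW00].

**Lemma 2 (Active Constraints as Mixed Derivatives)** *Fix $x$. For every $\varphi\in C_c^\infty(Z)$,*

$$\sum_{i=1}^m\int v\,D_i\varphi\,d\zeta=\int\nu\,\varphi\,d\zeta.$$

*If $f$ and $g$ are affine in $y$, then $\nu=ny-l$ for almost every $\zeta$.*

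*Proof* Let $\gamma_i(\zeta)$ be the minimum of $g_i$ over $S(x,\zeta)$. This function is lower semicontinuous, and $\nu$ counts the indices with $\gamma_i=u_i$. By Lemma 1, $v$ is locally Lipschitz. For every solution $y$, the vector $g(x,y)$ is a supergradient of $v$ in $\pi$. Hence, for almost every $\zeta$, $g$ is constant on the solution set and $\partial_{\pi_i}v=\gamma_i$.

Now vary only $u_i$. Let $S'$ be the solution set of (4) without constraint $i$, and let $\bar u=\inf_{S'}g_i$, with $\bar u=+\infty$ if $S'$ is empty. If $\gamma_i<u_i$, convexity gives $S(x,\zeta)=S'\cap\{g_i\le u_i\}$, so $\gamma_i=\bar u$. The same description of the solution set holds if $\bar u<u_i$. Therefore $\gamma_i=\min(u_i,\bar u)$. Two integrations by parts give

$$\int vD_i\varphi=-\int\gamma_i\,\partial_{u_i}\varphi=\int_{\{\gamma_i=u_i\}}\varphi.$$

In the affine case, two distinct solutions with the same value of $g$ would lie on a line of solutions. So the solution is almost everywhere unique. It is then a vertex, with at least $ny-l$ active constraints. If $ny-l+1$ constraints are active, the corresponding components of $u$ lie in an affine image of $\{y:A(x)y=b(x)\}$, which is a null set. □

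## 3 The linear structure of the barrier value

In this section $x$ is fixed.

### 3.1 Linear equations

**Theorem 1 (Equations for the Barrier Value)** *The function $w$ is $C^2$ in $(\zeta,e)\in Z\times(0,\infty)^m$, and*

$$e_i\,\partial^2_{e_i}w+D_iw=0,\qquad i=1,\dots,m.\tag{8}$$

*Moreover, for all $i,j$,*

$$0\le D_iw\le1,\qquad|\partial_{e_i}\partial_{e_j}w|\le(e_ie_j)^{-1/2}.\tag{9}$$

*Proof* The first derivatives in (6) are $C^1$. Let $M$ be the Hessian in Assumption 4 at the solution. Let the columns of $V$ be a basis of $\ker A(x)$, and put

$$H=V(V^\top MV)^{-1}V^\top,\qquad\Gamma_{ij}=\nabla_yg_i^\top H\,\nabla_yg_j.$$

Differentiating the optimality condition $V^\top\big(\nabla_yf+\sum_j(\pi_j+e_j/s_j)\nabla_yg_j\big)=0$ gives

$$dy=-H\sum_j\nabla_yg_j\Big(d\pi_j+\frac{de_j}{s_j}-\frac{e_j\,du_j}{s_j^2}\Big).$$

Together with (6), this yields

$$\partial_{e_i}\partial_{e_j}w=-\frac{\Gamma_{ij}}{s_is_j},\qquad D_iw=\frac{e_i\Gamma_{ii}}{s_i^2},\qquad\partial^2_{\pi_i}w=-\Gamma_{ii},\tag{10}$$

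and (8) follows.

Let $U$ have columns $\sqrt{e_i}\,\nabla_yg_i/s_i$. Assumption 1 gives $M\succeq UU^\top$. Since $HMH=H$, the positive semidefinite matrix $P=U^\top HU$ satisfies $P^2\preceq P$, and hence $P\preceq\mathbb I$. By (10), $P_{ii}=D_iw$ and $P_{ij}=-\sqrt{e_ie_j}\,\partial_{e_i}\partial_{e_j}w$. This proves (9). □

### 3.2 A convolution formula

The next result is not used later, but it explains why linear equations appear. Smoothings obtained by integral convolution [CM96; BHK13] and by minimization [BH17] are usually studied separately. Under additional assumptions, the barrier value is also of the first kind, with a signed kernel carried by the hyperbolas of perturbed complementarity. The underlying idea is the inclusion–exclusion, or valuation, property of the minimum of a convex function [CLM19].

**Proposition 1 (Barrier Smoothing as a Convolution)** *Suppose that $f(x,\cdot)$ is strongly convex and that (4) is feasible for every $u\in\mathbb R^m$. Fix $e>0$. Suppose that for $\zeta$ in an open set $Z'\subset Z$, the slacks at the solution of (5) lie in $(\underline s,\bar s)$, where $0<\underline s<\bar s<\infty$. Let $T_i$ act on the variables $(u_i,\pi_i)$ by*

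$$T_i\psi=\psi\Big(u_i-\underline s,\ \pi_i+\frac{e_i}{\underline s}\Big)-\int_{\underline s}^{\bar s}\partial_{\pi_i}\psi\Big(u_i-r,\ \pi_i+\frac{e_i}r\Big)\frac{e_i\,dr}{r^2}.$$

*Then, as distributions on $Z'$,*

$$w=T_m\cdots T_1v+\sum_ie_i\,(1-\ln\bar s-u_i/\bar s).$$

*Proof* Consider one constraint and drop its index. For $r\in[\underline s,\bar s]$, let $\vartheta_r(s)$ equal $+\infty$ for $s<\underline s$, equal $-e\ln s$ on $[\underline s,r]$, and follow the tangent line for $s>r$.

Let $\psi(u,\pi)$ be the value of (4) after some of the other constraints have been replaced by their penalties $\vartheta_{\bar s}$. Let $\omega(r)$ be the value when the present constraint is also replaced, by $\vartheta_r(u-g)$, and let $s_r$ be its optimal slack. All these problems are feasible and strongly convex. By Danskin's theorem, $\omega'(r)=e(s_r-r)_+/r^2$, and $\partial_\pi\psi$ is the value of $g$ at the solution.

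Compare the problems defining $\omega(r)$ and $\psi(u-r,\pi+e/r)$. On the region $u-g>r$ their objectives differ by a constant. By convexity, if either solution lies in this region, the two solutions coincide. Otherwise $s_r\le r$, and the second solution has $g=u-r$. In both cases

$$(s_r-r)_+=u-r-\partial_\pi\psi(u-r,\pi+e/r).$$

Also $\omega(\underline s)=\psi(u-\underline s,\pi+e/\underline s)+e(1-\ln\underline s-u/\underline s)$. Integrating $\omega'$ gives

$$\omega(\bar s)=T\psi+e(1-\ln\bar s-u/\bar s).$$

Apply this to each constraint in turn, noting that $T_i$ fixes functions independent of $(u_i,\pi_i)$. On $Z'$, the final convex problem agrees with (5) near the solution of (5), so its value is $w$. □

## 4 Technical bounds

Call a function $G(\zeta,e)$ *admissible* if it is continuous on $Z\times[0,\infty)^m$, is $C^2$ for $e>0$, and satisfies (8). By linearity, differences of barrier values are admissible. For $\varphi\in C_c^\infty(Z)$, write

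$$G[\varphi](e):=\int G(\zeta,e)\,\varphi(\zeta)\,d\zeta.$$

Integration by parts turns (8) into

$$e_i\,\partial_{e_i}^2G[\varphi]=-G[D_i\varphi].\tag{11}$$

Fix $\sigma>0$. For $0<\varepsilon\le\sigma$, let

$$L:=1+\ln(\sigma/\varepsilon).$$

Note that $L\ge1$ and that $\varepsilon L$ increases with $\varepsilon$. On continuous functions on the cube $[0,\sigma]^m$, with supremum norm $\|\cdot\|_\infty$, define

$$\Delta_iF=F-F|_{e_i=0},\qquad\delta_iF=\frac{F|_{e_i=\sigma}-F|_{e_i=0}}\sigma,$$

$$J_iF=\int_0^\sigma\Big(\min\Big\{1,\frac{e_i}t\Big\}-\frac{e_i}\sigma\Big)F|_{e_i=t}\,dt,\qquad J_i'F=J_iF-\int_0^{e_i}F|_{e_i=t}\,dt.$$

Operators with different indices commute. The kernel of $J_i$ is nonnegative and has mass $e_i\ln(\sigma/e_i)$. Hence the kernels of $J_i$ and $J_i'$ have $L^1$ norm at most $\varepsilon L$ when $e_i\le\varepsilon$.

**Lemma 3 (Integral Form of the Equations)** *Let $G$ be admissible. At all points of the cube with $e_i>0$,*

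$$\Delta_iG[\varphi]=e_i\delta_iG[\varphi]+J_iG[D_i\varphi],\qquad e_i\partial_{e_i}G[\varphi]=e_i\delta_iG[\varphi]+J_i'G[D_i\varphi].\tag{12}$$

*Consequently, for $e\in[0,\varepsilon]^m$,*

$$|G[\varphi](e)-G[\varphi](0)|\le\varepsilon\sum_j\big(\|\delta_jG[\varphi]\|_\infty+L\,\|G[D_j\varphi]\|_\infty\big).\tag{13}$$

*Proof* Suppose first that the other weights are positive. As functions of $e_i\in[0,\sigma]$, both sides of the first identity are continuous and agree at the endpoints. By (11), they have the same second derivative, so they are equal. Continuity extends the identity to the faces of the cube. Differentiating it in $e_i$ gives the second identity. For (13), set the coordinates of $e$ to zero one at a time. □

In view of (7) and Lemma 2, the quantity to estimate is

$$\mathcal R_\varepsilon(G,\varphi):=\Big(1-\varepsilon\frac d{d\varepsilon}\Big)G[\varphi](\varepsilon\mathbf 1)-G[\varphi](0)-\varepsilon\sum_iG[D_i\varphi](0).$$

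Indeed,

$$\mathcal R_\varepsilon(w,\varphi)=\int(v^\varepsilon-v-\varepsilon\nu)\,\varphi\,d\zeta.\tag{14}$$

**Proposition 2 (Second-Order Remainder)** *Let $G$ be admissible, and put*

$$a_0=\max_{i\ne j}\|\delta_i\delta_jG[\varphi]\|_\infty,\quad a_1=\max_{i,j}\|\delta_iG[D_j\varphi]\|_\infty,\quad a_2=\max_{i,j}\|G[D_iD_j\varphi]\|_\infty,$$

*with $a_0=0$ if $m=1$. Then*

$$|\mathcal R_\varepsilon(G,\varphi)|\le m^2\varepsilon^2L^2\big(\tfrac12a_0+2a_1+\tfrac32a_2\big),\tag{15}$$

$$\lim_{\varepsilon\searrow0}\frac{\mathcal R_\varepsilon(G,\varphi)}{\varepsilon^2\ln^2\varepsilon}=-\sum_{i<j}G[D_iD_j\varphi](0).\tag{16}$$

*Proof* Write $F=G[\varphi]$. Let $e^{(j)}$ have its first $j$ coordinates equal to $\varepsilon$ and the others zero. Telescoping twice,

$$F(\varepsilon\mathbf 1)-F(0)=\sum_i\Delta_iF(e^{(i)})=\sum_i\Delta_iF(\varepsilon\mathbf 1)-\sum_{i<j}\Delta_i\Delta_jF(e^{(j)}).$$

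Let $e^{i,t}$ be $\varepsilon\mathbf 1$ with coordinate $i$ replaced by $t$. Subtracting the identities in (12) gives

$$\Delta_iF(\varepsilon\mathbf 1)-\varepsilon\,\partial_{e_i}F(\varepsilon\mathbf 1)=\int_0^\varepsilon G[D_i\varphi](e^{i,t})\,dt.$$

Therefore

$$\mathcal R_\varepsilon(G,\varphi)=\sum_i\int_0^\varepsilon\big(G[D_i\varphi](e^{i,t})-G[D_i\varphi](0)\big)dt-\sum_{i<j}\Delta_i\Delta_jF(e^{(j)}).$$

By (13), the first sum is at most $m^2\varepsilon^2(a_1+La_2)$ in absolute value. Applying (12) twice, at $e^{(j)}$ we have

$$\Delta_i\Delta_jF=\varepsilon^2\delta_i\delta_jF+\varepsilon J_j\delta_iG[D_j\varphi]+\varepsilon J_i\delta_jG[D_i\varphi]+J_iJ_jG[D_iD_j\varphi].$$

This is at most $\varepsilon^2(a_0+2La_1+L^2a_2)$ in absolute value. There are fewer than $m^2/2$ pairs, so (15) follows.

All terms other than $J_iJ_jG[D_iD_j\varphi]$ are $O(\varepsilon^2L)$. At $e_i=\varepsilon$, the kernel of $J_i$ divided by $\varepsilon\ln(\sigma/\varepsilon)$ is a probability density. Its mass on $[t_0,\sigma]$ is at most $\ln(\sigma/t_0)/\ln(\sigma/\varepsilon)$, so it concentrates at zero as $\varepsilon\searrow0$. Continuity of $G[D_iD_j\varphi]$ gives (16). □

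## 5 Expected error of the upper smoothing and of its gradient

Now let $\zeta$ be random with density $\rho$, and write

$$\bar v(x)=\mathbb E[v(x,\zeta)],\qquad\bar v^\varepsilon(x)=\mathbb E[v^\varepsilon(x,\zeta)],\qquad N(x)=\mathbb E[\nu(x,\zeta)].$$

### 5.1 Estimates for the value

**Theorem 2 (Expected Smoothing Error)** *Suppose that $\rho$ has compact support in $Z$, and that each distribution $D_i\rho$ is a measure of total variation at most $1/\sigma$. Then, for all $x\in X$ and $0<\varepsilon\le\sigma$,*

$$\big|\bar v^\varepsilon(x)-\bar v(x)-\varepsilon N(x)\big|\le\frac{5m^2\varepsilon^2L^2}\sigma.$$

*Proof* We have $|v^\varepsilon-v-\varepsilon\nu|\le m\varepsilon$. Mollifications of $\rho$ converge in $L^1$ and do not increase the variation of $D_i\rho$. So we may assume $\rho\in C_c^\infty(Z)$.

Apply Proposition 2 with $G=w$ and $\varphi=\rho$. The following bounds come from (9) for positive weights, and extend to the faces of the cube by continuity. First,

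$$a_0\le\sigma^{-2}\int_0^\sigma\!\!\int_0^\sigma(tt')^{-1/2}\,dt\,dt'=4/\sigma.$$

Next, $w[D_j\rho]=\int\rho\,D_jw$ lies in $[0,1]$, so $a_1\le1/\sigma$. Finally, $\int D_i\rho=0$ gives

$$w[D_iD_j\rho]=\int\big(D_jw-\tfrac12\big)D_i\rho,$$

so $a_2\le1/(2\sigma)$. The claim follows from (14) and (15). □

For example, let the coordinates of $\zeta$ be independent and uniform, on intervals of length $\ell_u$ for the $u_i$ and $\ell_\pi$ for the $\pi_i$. If the resulting box lies in $Z$, the theorem applies with $\sigma=\ell_u\ell_\pi/4$.

*Remark 1* The theorem cannot be obtained by integrating a bound on $|v^\varepsilon-v-\varepsilon\nu|$. Take $f=y^2/2$ and $g=y$, and put $a=u+\pi$. For $a\ne0$, direct calculation gives

$$v^\varepsilon-v-\varepsilon\nu=\tfrac18\operatorname{sign}(a)\big(\sqrt{a^2+4\varepsilon}-|a|\big)^2.$$

If $a$ has a continuous density that is positive at zero, the mean absolute value of this expression is of order $\varepsilon^{3/2}$. The smaller remainder in Theorem 2 is due to cancellation.

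The error bound in [BSS21, Prop. 2] has an additional first-order term when $\mu>0$. If all linear costs are smoothly perturbed, the expected error has no such term.

**Proposition 3 (Tikhonov Regularization)** *Fix $x$ and $\mu>0$. Suppose that $g_k=-y_k$ for $k=1,\dots,ny$, and that $\rho\in C_c^\infty(Z)$. Let $\tilde v^\varepsilon$ be the value of $f_\pi$ at the solution of (5), with $e=\varepsilon\mathbf 1$ and with $\varepsilon\mu\|y\|^2/2$ added to the objective. Then*

$$\mathbb E[\tilde v^\varepsilon]=\bar v+\varepsilon N+O(\varepsilon^2\ln^2\varepsilon),$$

*where the constant may depend on the problem.*

*Proof* Use a subscript $\tau\in[0,1]$ for the problem with $f$ replaced by $f+\tau\|y\|^2/2$. The proof of Lemma 1 is uniform in $\tau$, so $\|y\|\le R$ for $\zeta\in\operatorname{supp}\rho$ and $e\in(0,\sigma]^m$. We have $\partial_\tau w_\tau=\|y\|^2/2$ and, by (10),

$$0\le-\partial_\tau^2w_\tau=y^\top Hy\le R^2\operatorname{tr}H=-R^2\sum_{k\le ny}\partial^2_{\pi_k}w_\tau.$$

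Integrating against $\rho$, and then by parts, shows that $\partial_\tau^2w_\tau[\rho]$ is bounded.

The admissible function $G=w_\tau-w_0$ is $O(\tau)$. Lemma 2 therefore gives $N_\tau=N+O(\tau)$. By Taylor's formula and (13),

$$\tau\,\partial_\tau w_\tau[\rho](\varepsilon\mathbf 1)=G[\rho](\varepsilon\mathbf 1)+O(\tau^2)=\bar v_\tau-\bar v+O(\tau\varepsilon L+\tau^2).$$

For $\tau=\mu\varepsilon$ we have $\mathbb E[\tilde v^\varepsilon]=\bar v_\tau^\varepsilon-\tau\,\partial_\tau w_\tau[\rho](\varepsilon\mathbf 1)$. It remains to apply Theorem 2 to $\bar v^\varepsilon_\tau$; its constant does not depend on $\tau$. □

### 5.2 Estimates for the gradient

Here we also allow the distribution to depend on $x$.

**Theorem 3 (Expected Gradient Error)** *Let the densities $\rho(x,\cdot)$ be supported in a fixed compact subset of $Z$. Suppose that $\rho$ and all its $\zeta$-derivatives are $C^1$ in $(x,\zeta)$. Then $\bar v$ and $N$ are $C^1$. For each $\sigma>0$ and each open ball $B$ with closure in $X$, there is $C$ such that*

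$$\|\nabla\bar v^\varepsilon(x)-\nabla\bar v(x)-\varepsilon\nabla N(x)\|\le C\varepsilon^2L^2,\qquad x\in B,\quad0<\varepsilon\le\sigma.$$

*Suppose in addition that $\rho$ does not depend on $x$, and that $\|D_i\rho\|_1\le\sigma^{-1}$ and $\|D_iD_j\rho\|_1\le\sigma^{-2}$ for all $i,j$. Then one can take $C=8\kappa m^2/\sigma^2$, where $\kappa$ bounds $\|\nabla_xw\|$ on $B\times\operatorname{supp}\rho\times(0,\sigma]^m$.*

*Proof* Write $w_x$ and $\rho_x$ for the functions at $x$. By (14), the increment of $\bar v^\varepsilon-\bar v-\varepsilon N$ between $x,x'\in B$ equals

$$\mathcal R_\varepsilon(w_{x'}-w_x,\ \rho_x)+\mathcal R_\varepsilon(w_{x'},\ \rho_{x'}-\rho_x).$$

The admissible function $w_{x'}-w_x$ is $O(\|x'-x\|)$ by Lemma 1. So are $\rho_{x'}-\rho_x$ and its $\zeta$-derivatives up to order four. By (15), the function $\bar v^\varepsilon-\bar v-\varepsilon N$ has Lipschitz constant at most $C\varepsilon^2L^2$ on $B$.

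Under the additional assumptions the second term vanishes. In the first, $a_0,a_1,a_2$ are at most $4,2,1$ times $\kappa\|x'-x\|/\sigma^2$, respectively. This gives the stated constant.

It remains to prove differentiability. The same splitting, with (13) in place of (15), shows that $x\mapsto w_x[\rho_x](\varepsilon\mathbf 1)-\bar v(x)$ has supremum and Lipschitz constant $O(\varepsilon L)$ on $B$. Thus $\bar v$ is a limit of $C^1$ functions in the Lipschitz norm, and so it is $C^1$. Replacing $\rho$ by $\sum_iD_i\rho$ and using Lemma 2 gives the same conclusion for $N$. □

### 5.3 Expansions of every order

From now on $\sigma=1$ in the definition of $L$ and of the operators in Section 4.

**Theorem 4 (Expansion and Extrapolation)** *Let $\rho\in C_c^\infty(Z)$ be a density independent of $x$, and let $n\ge2$. There is a constant $C$, depending only on $m$, $n$ and $\rho$, such that the following holds for $0<\varepsilon\le1$.*

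*(i) For suitable coefficients $c_{kj}(x)$,*

$$\Big|\bar v^\varepsilon(x)-\bar v(x)-\varepsilon N(x)-\sum_{k=2}^{n-1}\sum_{j=0}^kc_{kj}(x)\,\varepsilon^k\ln^j\varepsilon\Big|\le C(\varepsilon L)^n.$$

*(ii) Define the numbers $\beta_r$ by*

$$\sum_r\beta_rz^r=(2z-1)\prod_{k=2}^{n-1}\Big(\frac{2^kz-1}{2^k-1}\Big)^{k+1}.$$

*Then the function $\sum_r\beta_r\bar v^{\,\varepsilon/2^r}-\bar v$ is bounded in absolute value by $C(\varepsilon L)^n$. With $B$ and $\kappa$ as in Theorem 3, its gradient on $B$ has norm at most $C\kappa(\varepsilon L)^n$.*

*Proof* Let $G$ be admissible. By (11), the Laplacian of $G[\varphi]$ in $e$ is $-\sum_iG[D_i\varphi]/e_i$. Repeated use of interior elliptic regularity shows that all the functions $G[\varphi]$ are $C^\infty$ for $e>0$.

Let $\theta_i=e_i\partial_{e_i}$ and $\theta=\sum_i\theta_i$. On the diagonal $e=\varepsilon\mathbf 1$, the operator $\theta$ acts as $\varepsilon\,d/d\varepsilon$. For a multi-index $\alpha$ and a set $I\subset\{1,\dots,m\}$, put

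$$Y_{\alpha,I}=e^\alpha\Big(\prod_{i\in I}\theta_i\Big)G[D^\alpha\rho],\qquad\text{where } e^\alpha=\prod_ie_i^{\alpha_i},\quad D^\alpha=\prod_iD_i^{\alpha_i}.$$

Call $k=|\alpha|+|I|$ the level of this term. By (11), $\theta_i^2G[\varphi]=\theta_iG[\varphi]-e_iG[D_i\varphi]$. With $1_i$ the unit multi-index, it follows that

$$(\theta-k)Y_{\alpha,I}=\sum_{j\notin I}Y_{\alpha,I\cup\{j\}}-\sum_{i\in I}Y_{\alpha+1_i,\,I\setminus\{i\}}.$$

The first sum has level $k+1$. The second has level $k$ and a smaller index set. Since $|I|\le k$, the operator $(\theta-k)^{k+1}$ maps terms of level at least $k$ to combinations of terms of level at least $k+1$. Hence

$$\prod_{k=0}^{n-1}(\theta-k)^{k+1}\,G[\rho]\tag{17}$$

is a finite combination of terms of level at least $n$, with coefficients depending only on $m$ and $n$.

By the second identity in (12), $Y_{\alpha,I}$ is the sum over $I'\subset I$ of

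$$e^\alpha\prod_{i\in I\setminus I'}J_i'\ \prod_{i\in I'}(e_i\delta_i)\ G[D^{\alpha'}\rho],\qquad\alpha'=\alpha+\sum_{i\in I\setminus I'}1_i.$$

On the diagonal, a term of level $k\ge n$ is therefore at most $C\sup|G|\,(\varepsilon L)^k$, with the supremum taken over $\operatorname{supp}\rho\times[0,1]^m$. For $G=w$ the factor $\sup|G|$ can be dropped, for the following reasons.

- If some $\alpha'_i>0$, then (9) gives $|w[D^{\alpha'}\rho]|\le\|D^{\alpha'-1_i}\rho\|_1$.
- If $\alpha'=0$, then $|I'|=k\ge2$, and (9) gives $|\delta_i\delta_jw[\rho]|\le4$ for distinct $i,j\in I'$.

Each remaining $\delta_i$ costs at most a factor of two. Since $\varepsilon L\le1$, the function (17) is $O((\varepsilon L)^n)$ on the diagonal.

For $k<n$, the map $F\mapsto\int_0^1t^{-k-1}F(t\varepsilon)\,dt$ is a right inverse of $\theta-k$. It preserves bounds of order $(\varepsilon L)^n$, because $L(t\varepsilon)\le L(t)L(\varepsilon)$. Apply these inverses to (17), with $k=0$ last. We obtain a function $R$ such that both $R$ and $\theta R$ are $O((\varepsilon L)^n)$, and such that $G[\rho](\varepsilon\mathbf 1)-R$ is annihilated by the operator in (17). This difference is thus a combination of the functions $\varepsilon^k\ln^j\varepsilon$ with $0\le j\le k<n$.

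Applying $1-\theta$ preserves this form and removes the term $\varepsilon\ln\varepsilon$. The constant term is $G[\rho](0)$. For $G=w$, Theorem 2 identifies the coefficient of $\varepsilon$ as $N$. With (7), this proves (i).

For (ii), let $z$ denote the operation $\varepsilon\mapsto\varepsilon/2$. Then $(2^kz-1)^{j+1}$ annihilates $\varepsilon^k\ln^j\varepsilon$, and $\sum_r\beta_r=1$. So the extrapolation keeps the constant term and removes the other explicit terms. Taking $G=w_x$ gives the bound on values, and taking $G=w_{x'}-w_x$ gives the bound on gradients. □

*Remark 2* For $n=2$ the formula is $2\bar v^{\,\varepsilon/2}-\bar v^\varepsilon$. Without averaging, no such formula is uniformly better than first order. For $\min\{ay:0\le y\le1\}$ with $a>0$, we have $v=0$ and $v^\varepsilon=ay^\varepsilon$. Here $y^\varepsilon$ depends only on $a/\varepsilon$ and tends to $1/2$ as $a/\varepsilon\to0$. If $a=t\varepsilon$ with $t$ small and fixed, the extrapolated value is at least $t\varepsilon/4$.

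## 6 Smoothing two-stage stochastic linear programs

We return to (1) and write $f_0^\varepsilon=c+\mathbb E[\mathcal Q^\varepsilon]$. Let $X_0$ be compact and convex, and let $c,q,h,W$ be $C^2$. For all $x\in X_0$ and all $\xi$ in the support of its distribution, assume that $W(x)$ has full row rank and that the second-stage problem and its dual are strictly feasible.

### 6.1 Accuracy of first-stage solutions

Case (b) below covers the classical model with deterministic costs. It has a direct proof, at the price of a nondegeneracy assumption.

**Corollary 1 (Second-Order Accuracy for Linear Recourse)** *Assume one of the following.*

*(a) The vector $\xi$ has a compactly supported $C^\infty$ density. In this case put $r_\varepsilon=\varepsilon^2L^2$.*

*(b) The data $W$ and $q$ are constant, $\xi_q=0$, and $\xi_h$ has a compactly supported $C^1$ density. Every dual feasible basis has positive nonbasic reduced costs. In this case put $r_\varepsilon=\varepsilon^2L$.*

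*Then $f_0$ is $C^1$, and there is $C$ such that the following holds for $0<\varepsilon\le1$.*

*(i) On $X_0$, $\|\nabla f_0^\varepsilon-\nabla f_0\|\le Cr_\varepsilon$. In particular, every stationary point of the smoothed problem is stationary for (1) up to a residual $Cr_\varepsilon$.*

*(ii) Let $X^*$ and $f_0^*$ be the solution set and optimal value of (1). Suppose that $f_0\ge f_0^*+\gamma\operatorname{dist}(\cdot,X^*)^2$ on $X_0$, with $\gamma>0$. Then every minimizer $x^\varepsilon$ of $f_0^\varepsilon$ on $X_0$ satisfies*

$$\operatorname{dist}(x^\varepsilon,X^*)\le Cr_\varepsilon/\gamma,\qquad f_0(x^\varepsilon)-f_0^*\le C^2r_\varepsilon^2/\gamma.$$

*Proof* Let $p$ denote the density.

In case (a), it suffices to prove (i) near each point of $X_0$. There, choose a set $\mathcal B$ of columns such that $W_{\mathcal B}(x)$ is invertible, and let $\mathcal N$ be its complement. In (4) take $f=q(x)^\top y$, $g=-y$, $A=W$ and $b=h$. For a density $\chi\in C_c^\infty(\mathbb R^{m-l})$, put

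$$\rho(x,u,\pi)=|\det W_{\mathcal B}(x)|\ p\big(W(x)u,-\pi\big)\ \chi(u_{\mathcal N}).$$

Then $(W(x)u,-\pi)$ has the law of $\xi$. The substitution $y'=y+u$ turns (4) into the second-stage problem, up to an additive term that is smooth in $(x,\zeta)$ and independent of $y'$. Hence $f_0^\varepsilon-f_0=\bar v^\varepsilon-\bar v$. Full rank and strict primal-dual feasibility persist under small perturbations, so the blanket assumptions hold for suitable $X$ and $Z$. Theorem 3 applies, and $N\equiv m-l$ by Lemma 2.

In case (b), regard $\mathcal Q$ as a function of the right-hand side $b$, and put $r(b)=\mathcal Q^\varepsilon(b)-\mathcal Q(b)-(m-l)\varepsilon$. Let $\Sigma$ be the union of the hyperplanes $(W_{\mathcal B}^{-1}b)_i=0$ over all bases $\mathcal B$ and indices $i$.

For $b\notin\Sigma$, take an optimal basis $\mathcal B$, with solution $y^*$ and reduced costs $\eta^*$. Let $y$ be the barrier solution and $\eta_i=\varepsilon/y_i$. Since $y-y^*\in\ker W$ and $\eta-\eta^*\in\operatorname{range}W^\top$,

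$$\eta^\top y^*+y^\top\eta^*=m\varepsilon.$$

Thus $\|y_{\mathcal N}\|\le C\varepsilon$ and $\|\eta_{\mathcal B}\|\le C\varepsilon/\operatorname{dist}(b,\Sigma)$. The vector $\eta-\eta^*$ is a linear function of its basic part $\eta_{\mathcal B}$, and $r(b)=(\eta^*-\eta)_{\mathcal N}^\top\,y_{\mathcal N}$. Together with (2), this gives

$$|r(b)|\le C\varepsilon\min\{1,\ \varepsilon/\operatorname{dist}(b,\Sigma)\}.$$

The integral of the right side over a bounded set is $O(\varepsilon^2L)$. Differentiating the density in $\int\mathcal Q(b)\,p(b-h(x))\,db$ shows that $f_0$ is $C^1$. Doing the same in $\int r(b)\,p(b-h(x))\,db$ proves (i).

For (ii), let $x^*\in X^*$ be nearest to $x^\varepsilon$, at distance $d$. Since $f_0^\varepsilon(x^\varepsilon)\le f_0^\varepsilon(x^*)$, item (i) gives $\gamma d^2\le f_0(x^\varepsilon)-f_0^*\le Cr_\varepsilon d$. □

### 6.2 Sharpness and comparison with the barrier value

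In both examples $x$ is scalar and the right-hand side is $b=\xi_h-x$, where $\xi_h$ has a density $p\in C_c^\infty(\mathbb R)$. The costs $q_i$ are independent of $\xi_h$ and lie in a compact subset of $(0,\infty)$.

**Example 1 (The Squared Logarithm Occurs)** Take the constraint $y_1+y_2-y_3=b$, so that

$$\mathcal Q=\min(q_1,q_2)\,b_++q_3\,(-b)_+.$$

Let the costs have a smooth joint density, and suppose that $q_1-q_2$ has density $p_0>0$ at zero. Use the construction in the proof of Corollary 1, with the shift by $x$ placed in the density. As distributions,

$$D_1D_2v=\partial_b^2\partial_{q_1}\partial_{q_2}\mathcal Q=\delta(b)\,\delta(q_1-q_2),\qquad D_1D_3v=D_2D_3v=0,$$

where $\delta$ is the Dirac mass. Applying (16) to $\rho$ and to $\partial_x\rho$ gives

$$f_0^\varepsilon(x)-f_0(x)=2\varepsilon-\big(p_0\,p(x)+o(1)\big)\varepsilon^2\ln^2\varepsilon,$$

$$(f_0^\varepsilon-f_0)'(x)=-\big(p_0\,p'(x)+o(1)\big)\varepsilon^2\ln^2\varepsilon.$$

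So the order in $\varepsilon$ cannot be improved in Theorems 2 and 3, or in case (a) of Corollary 1.

**Example 2 (Simple Recourse)** Take the constraint $y_1-y_2=b$, and let $\bar q=(q_1+q_2)/2$. Write $w^\varepsilon$ for the barrier value. Solving the optimality conditions gives

$$\mathcal Q^\varepsilon-\mathcal Q=\varepsilon+\sqrt{\bar q^2b^2+\varepsilon^2}-\bar q|b|,\qquad\partial_b(w^\varepsilon-\mathcal Q)=\frac{\sqrt{\bar q^2b^2+\varepsilon^2}-\bar q|b|-\varepsilon}b.$$

For deterministic costs, integrating the first formula against $p'(x+b)$ yields

$$(f_0^\varepsilon-f_0)'(x)=\frac{p'(x)}{\bar q}\,\varepsilon^2\ln\frac1\varepsilon+O(\varepsilon^2).$$

So the rate in case (b) is attained.

The second expression is odd in $b$, is bounded in absolute value by $\varepsilon/|b|$, and is asymptotic to $-\varepsilon/b$ as $\varepsilon\searrow0$. For deterministic or random costs, dominated convergence gives

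$$\frac d{dx}\,\mathbb E[w^\varepsilon-\mathcal Q]=\varepsilon\int_0^\infty\frac{p(x+b)-p(x-b)}b\,db+o(\varepsilon).$$

The integral is positive at the left endpoint of the support of $p$, and hence at nearby points where $p>0$. At these points the gradient of the expected barrier value has an error of exact order $\varepsilon$.

In each example, choose a point $x^*$ where $p>0$ and the relevant leading coefficient is nonzero. Take $c$ linear with $f_0'(x^*)=0$, and let $X_0$ be an interval with $x^*$ in its interior. Then $f_0$ is convex and $f_0''(x^*)>0$. Both smoothed objectives converge to $f_0$ in $C^2(X_0)$, because the derivatives fall on $p$. The displacement of the minimizer is therefore asymptotic to the gradient error at $x^*$ divided by $-f_0''(x^*)$. All three orders are thus attained by the first-stage solutions as well.
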